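# A Square-Root Law for FO-Rewritability and Containment of Conjunctive Queries between $\mathcal{ELI}$ and Horn-$\mathcal{SHIF}$

Claude

*Autonomous unpublished manuscript*

## Abstract

FO-rewritability and containment of ontology-mediated conjunctive queries are 2ExpTime-complete for description logics between $\mathcal{ELI}$ and Horn-$\mathcal{SHIF}$, as shown by Bienvenu, Hansen, Lutz and Wolter. Under their restrictions on transitive and functional roles, we determine the deterministic time complexity up to a constant factor in the top exponent. For queries of size $n$ and TBoxes of size $t$, with $t$ between a suitable constant and $2^n$, it is $2^{2^{\Theta(\lambda)}}$, where $\lambda$ has order $\sqrt{n\log t\,\log(2+n/\log t)}$. The lower bound is unconditional. In the same range, smallest UCQ-rewritings have worst-case size fourfold exponential in $\Theta(\lambda)$. A single fixed $\mathcal{ELI}$ TBox makes both problems 2ExpTime-hard, with top exponent $\Theta(\sqrt{n\log n})$.

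## 1 Introduction

An ontology-mediated query (OMQ) $(\mathcal T,\Sigma,q)$ consists of a TBox, a signature for the data, and a query. An SQL engine can answer it if it has a first-order (FO) rewriting. Beyond lightweight logics such as DL-Lite, a rewriting need not exist. One then has to decide whether there is one, and one would like to know how large it can be.

Bienvenu, Hansen, Lutz and Wolter [2016] proved that FO-rewritability and containment are 2ExpTime-complete for conjunctive queries (CQs) and TBoxes between $\mathcal{ELI}$ and Horn-$\mathcal{SHIF}$. They also traced the second exponential to the query. With $n=|q|$ and $t=|\mathcal T|$, their algorithms run in time $2^{2^{p(n+\log t)}}$ for a polynomial $p$ (their Theorem 6). A rewriting of a connected query needs to inspect the data only to depth $n+2^{4(t+2^n)^2}$ (their Theorem 11). Their hardness proof addresses $2^m$ tape cells using a query of size $\Theta(m^2)$ and a TBox that grows with $m$. For TBoxes of polynomial size, this leaves the top exponent between $\sqrt n$ and a polynomial in $n$. It gives no lower bound for a fixed TBox.

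We determine how far these bounds can be improved, keeping the restrictions on roles made in that paper. The answer is given by
$$\lambda(n,t)=\log t+\sqrt{n\cdot\log t\cdot\log(2+n/\log t)}.$$
Both problems can be solved in time $2^{2^{O(\lambda)}}$. For $t$ between a suitable constant and $2^n$, every deterministic algorithm needs time $2^{2^{\Omega(\lambda)}}$, already for $\mathcal{ELI}$. In this range, the optimal depth bound is also double exponential in $\Theta(\lambda)$, and the worst-case size of rewritings into unions of CQs (UCQs) is fourfold exponential in $\Theta(\lambda)$. At the lower end of the range, all hard instances share one TBox.

The upper bound rests on the observation that a query mapped into a tree cannot be wide on many levels. The lower bound uses queries shaped like ladders. Each rung compares a whole block of address bits by measuring a distance, and the resulting trade-off between width and height matches the upper bound.

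Full proofs are in the appendix.

**Related work.** For atomic queries, FO-rewritability is ExpTime-complete and UCQ-rewritings have triple exponential worst-case size [Bienvenu et al., 2013]. 2ExpTime-completeness is known for monadic Datalog containment and boundedness [Cosmadakis et al., 1988; Benedikt et al., 2012; 2015], for boundedness with a single recursive rule [Kikot et al., 2021], and for FO-rewritability under frontier-guarded rules [Barceló et al., 2018]. Hardness for a fixed ontology is known for query entailment under disjunctive rules [Bourhis et al., 2016]. We know of no earlier matching bounds on the top exponent for the problems studied here.

Several ingredients are borrowed. Sets of partial matches are the usual automaton states in this area, and cutting at a thin level is familiar from the planar separator theorem [Lipton and Tarjan, 1979]. Simulating a reflexive and symmetric role with inverses, in order to compare addresses bit by bit, is due to Lutz [2008]. Kikot et al. [2021] let the query check local conditions given by circuits. Our passages from containment to rewritability and from UCQs to CQs adapt those of Bienvenu et al. [2016].

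## 2 Preliminaries and Basic Observations

We follow the definitions of Bienvenu et al. [2016]. An $\mathcal{ELI}$ TBox is a finite set of concept inclusions (CIs) between concepts built from $\top$ and concept names by $\sqcap$ and $\exists r.C$, where the role $r$ is a role name or the inverse of one. A TBox in *normal form* consists of role inclusions, assertions $\mathsf{func}(r)$, and CIs
$$A\sqsubseteq\bot,\quad \top\sqsubseteq A,\quad B_1\sqcap B_2\sqsubseteq A,\quad A\sqsubseteq\exists r.B,\quad \exists r.B\sqsubseteq A$$
with concept names $A,B,B_1,B_2$. Horn-$\mathcal{SHIF}$ enters only through Fact 1 below. Three assumptions of that paper remain in force:

- Distinct individual names denote distinct elements.
- No functional role, or inverse of one, occurs on the right of a role inclusion.
- No role in a query is transitive or has a transitive subrole.

For $Q=(\mathcal T,\Sigma,q)$ and a $\Sigma$-ABox $\mathcal A$, we write $\mathcal A\models Q(\mathbf a)$ if $q(\mathbf a)$ holds in all models of $\mathcal T$ and $\mathcal A$. A *rewriting* of $Q$ is a formula that returns exactly these tuples on every $\Sigma$-ABox consistent with $\mathcal T$. Containment $Q_1\subseteq Q_2$ refers to the $\Sigma$-ABoxes consistent with both TBoxes. UCQ-rewritings may be empty and may equate answer variables. The *diameter* of a UCQ is the largest finite distance, along role atoms, between two variables of one disjunct.

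Names and variables count as one symbol. An *$(n,t)$-OMQ*, for $t\ge2$, has a CQ of size at most $n$ and a TBox of size at most $t$. We assume that $\Sigma$ contains only symbols of the input TBoxes and queries. Logarithms are binary, $\exp_0(x)=x$, and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

**Fact 1** [Bienvenu et al., 2016, Proposition 3]. *A Horn-$\mathcal{SHIF}$ TBox $\mathcal T$ can be converted in polynomial time into a TBox in normal form, of size polynomial in $|\mathcal T|$, that has the same consistent $\Sigma$-ABoxes and gives the same answers to all CQs that avoid the fresh names.*

A *pseudo tree* is an ABox that consists of a *core* with arbitrary assertions and a finite tree below each core individual. Each tree edge carries one role assertion. The *width* is the number of core individuals, while *depth* and *outdegree* refer to the trees. The restrictions to depth at most $k$ and to positive depth are $\mathcal A|_{\le k}$ and $\mathcal A|_{>0}$. Let $\mathcal P(Q)$ be the class of pseudo tree $\Sigma$-ABoxes of width at most $|q|$ and outdegree at most $|\mathcal T|$ that are consistent with $\mathcal T$.

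Call $k\geq 1$ a *depth bound* for $Q$ if the following holds for all $\mathcal A\in\mathcal P(Q)$ and core tuples $\mathbf a$ with $\mathcal A\models Q(\mathbf a)$: either $\mathcal A|_{\le k}\models Q(\mathbf a)$, or $q$ is Boolean and $\mathcal A|_{>0}\models Q$.

**Fact 2** [Bienvenu et al., 2016, Proposition 8, Theorem 9 and its proof]. *Let the TBoxes be in normal form.*

1. *$Q_1\not\subseteq Q_2$ iff this is witnessed by a core tuple of some $\mathcal A\in\mathcal P(Q_1)$ that is consistent with both TBoxes.*
2. *If $q$ is connected, then $Q$ is FO-rewritable iff it has a depth bound. For any depth bound $k$, the pairs $(\mathcal A,\mathbf a)$ with $\mathcal A\in\mathcal P(Q)$ of depth at most $k$, $\mathbf a$ in the core and $\mathcal A\models Q(\mathbf a)$, read as CQs, form a UCQ-rewriting.*

We also need the standard description of canonical models. Let $\mathcal T$ be in normal form, close $\mathcal A$ under the role inclusions, and derive assertions as follows:

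- (R1) $A_1(a),\dots,A_m(a)$ give $A(a)$ if $\mathcal T\models A_1\sqcap\dots\sqcap A_m\sqsubseteq A$. Here $m\ge0$, and $A$ may be $\bot$.
- (R2) $B(a')$ and $r(a,a')$ give $A(a)$ if $\exists r.B\sqsubseteq A\in\mathcal T$.
- (R3) $B(a')$ and $r(a',a)$ give $A(a)$ if $B\sqsubseteq\exists r.A$ and $\mathsf{func}(r)$ are in $\mathcal T$.

Let $S(a)$ be the set of concept names derivable at $a$, and let $F(a)$ be the set of functional roles along which $a$ has a successor in $\mathcal A$.

**Fact 3** (standard; cf. [Bienvenu et al., 2016, Appendices B.2 and C.3]). *$\mathcal A$ is consistent with $\mathcal T$ iff it violates no functionality assertion and no $\bot(a)$ is derivable. The certain answers are then the answers in the canonical model, which attaches to each individual $a$ a tree $\mathcal I_{S(a),F(a)}$ whose root $a$ satisfies exactly $S(a)$. These trees have outdegree at most $|\mathcal T|$, and their subtrees are again of the form $\mathcal I_{S,F}$. The children of the root can be computed from $(S,F)$ in exponential time.*

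Finally, $\lambda(n,t)\ge\log t+\sqrt n$. Hence $2^{\mathrm{poly}(n+t)}$ is at most $\exp_2(O(\lambda))$, and so is any $\mathrm{poly}(n+t)$-th power of $\exp_2(O(\lambda))$. Replacing $t$ with a polynomial in $t$ increases $\lambda$ by at most a constant factor, so upper bounds may assume normal form.

## 3 Main Results

We first improve the known upper bounds.

**Theorem 4.** *For $(n,t)$-OMQs with Horn-$\mathcal{SHIF}$ TBoxes, under the assumptions of Section 2,*

1. *FO-rewritability and containment are decidable in time $\exp_2(O(\lambda(n,t)))$;*
2. *every FO-rewritable OMQ has a UCQ-rewriting of diameter $\exp_2(O(\lambda(n,t)))$ and size $\exp_4(O(\lambda(n,t)))$.*

Our central result is that only the hidden constants can be improved further.

**Theorem 5.** *There are constants $c>0$ and $t_0$ such that the following hold for OMQs with $\mathcal{ELI}$ TBoxes and connected Boolean CQs.*

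1. *Let a deterministic Turing machine decide FO-rewritability or containment. For all sufficiently large $n$ and all $t$ with $t_0\le t\le2^n$, it takes at least $\exp_2(c\lambda(n,t))$ steps on some input consisting of $(n,t)$-OMQs.*
2. *For all sufficiently large $n$ and all $t$ with $t_0\le t\le2^n$, some FO-rewritable $(n,t)$-OMQ has only UCQ-rewritings with diameter at least $\exp_2(c\lambda(n,t))$ and at least $\exp_4(c\lambda(n,t))$ disjuncts.*

Point 1 needs no complexity-theoretic assumption. A depth bound $k$ yields a rewriting of diameter at most $2k+n$, so Point 2 also bounds the optimal depth from below. Three cases are worth spelling out.

| TBox size $t$ | Top exponent |
|---|---|
| a large enough constant | $\Theta(\sqrt{n\log n})$ |
| $n^{\Theta(1)}$ | $\Theta(\sqrt n\,\log n)$ |
| $2^{n}$ | $\Theta(n)$ |

In particular, time $2^{\mathrm{poly}(t)}$ suffices for queries of size $O(\log t)$, and it does not suffice when $n/\log t$ tends to infinity. Theorem 5 does not cover $t>2^n$. There Theorem 4 gives time $2^{\mathrm{poly}(t)}$, in line with the ExpTime-hardness known for atomic queries.

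For constant $t$, the TBox need not vary at all.

**Theorem 6.** *There are a fixed $\mathcal{ELI}$ TBox $\mathcal T$, signature $\Sigma$ and CQ $q_0$ such that, given a CQ $q$, it is 2ExpTime-complete to decide*

1. *whether $(\mathcal T,\Sigma,q)$ is FO-rewritable, and*
2. *whether $(\mathcal T,\Sigma,q_0)\subseteq(\mathcal T,\Sigma,q)$.*

*For $|q|\le n$, both problems have deterministic time complexity $\exp_2(\Theta(\sqrt{n\log n}))$. Smallest UCQ-rewritings have worst-case size $\exp_4(\Theta(\sqrt{n\log n}))$.*

## 4 Counting Query Types

Fix a CQ $q$ of size at most $n$. A *tree interpretation* is an interpretation on a rooted, possibly infinite tree in which roles connect only parents and children. An edge may carry several roles, in either direction.

A *piece* is a non-empty connected set $C$ of variables of $q$. Its *boundary* $\partial C$ consists of the variables outside $C$ that share an atom with a variable of $C$. The piece is *realized* at a node $v$ if some map sends $\partial C$ to $v$, sends $C$ to proper descendants of $v$, and satisfies every atom that has a variable in $C$. The *$q$-type* of $v$ is the set of pieces realized at $v$.

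A realization can be cut at any level, where $v$ is on level 0.

**Lemma 7.** *Let $\ell\ge1$. A piece $C$ is realized at $v$ iff there are $Y\subseteq C$ and a map $\pi$ that sends $\partial C$ to $v$ and $Y$ to levels $1,\dots,\ell$ below $v$, such that*

1. *$\pi$ satisfies every atom that has a variable in $Y$ and none in $C\setminus Y$;*
2. *each connected component $C'$ of $C\setminus Y$ is realized at a node $v'$ on level $\ell$ with $\pi(\partial C')\subseteq\{v'\}$.*

There can be exponentially many pieces, so the obvious bound on the number of types is $2^{2^n}$. But among any $L$ levels, one receives at most $n/L$ variables. Cutting there leaves only pieces with a small boundary, and there are few of those. The price is that the top $L$ levels must be recorded explicitly. Balancing the two costs gives $\lambda$.

**Lemma 8.** *At most $\exp_2(O(\lambda(n,t)))$ different $q$-types occur in tree interpretations of outdegree at most $2t$.*

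## 5 Constructing Automata

We use nondeterministic bottom-up automata on pseudo trees. A transition table relates the label and state of an individual to the states of its children. An acceptance table inspects the core assertions, a core tuple and the states of the core individuals. Products and emptiness tests take polynomial time.

For convenience, inputs may have tree edges that carry no assertion and individuals that occur in none. Such individuals affect neither consistency nor the answers at other individuals.

**Proposition 9.** *Let $Q$ be an $(n,t)$-OMQ in normal form. In time $\exp_2(O(\lambda(n,t)))$ one can construct automata $\mathfrak A_Q^+$ and $\mathfrak A_Q^-$ for pseudo trees $\mathcal A$ of width at most $n$ and outdegree at most $t$, with a core tuple $\mathbf a$. They accept iff $\mathcal A$ is consistent with $\mathcal T$ and $\mathcal A\models Q(\mathbf a)$, respectively $\mathcal A\not\models Q(\mathbf a)$.*

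By Fact 2, containment amounts to emptiness of the product of $\mathfrak A^+_{Q_1}$ and $\mathfrak A^-_{Q_2}$. A pumping argument handles FO-rewritability of connected queries.

**Proposition 10.** *For $(n,t)$-OMQs in normal form with a connected CQ, FO-rewritability is decidable in time $\exp_2(O(\lambda(n,t)))$. Every FO-rewritable such OMQ has a depth bound $k\le\exp_2(O(\lambda(n,t)))$.*

Disconnected queries are treated as in Theorem 4 of Bienvenu et al. [2016]. We need a version that tracks sizes.

**Lemma 11.** *Let $Q$ be an $(n,t)$-OMQ in normal form. In time $\exp_2(O(\lambda(n,t)))$ one can either find that $Q$ never has an answer, or select connected components of $q$ whose conjunction gives an equivalent OMQ. In the second case, $Q$ is FO-rewritable iff the OMQ of each selected component is.*

This proves Point 1 of Theorem 4. For Point 2, apply Fact 2 to each selected component, with $k$ from Proposition 10. Each disjunct has diameter at most $2k+n$ and at most $nt^{k+1}\le\exp_3(O(\lambda))$ variables. There are thus $\exp_4(O(\lambda))$ disjuncts up to isomorphism. Multiplying out at most $n$ such UCQs preserves both bounds.

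## 6 Lower Bounds

All lower bounds come from one reduction. Fix a finite alphabet $\Gamma\supseteq\{0,1\}$. A word over $\Gamma^3$ has three *tracks*, numbered 0, 1, 2. A *word automaton* $\mathfrak N$ is a nondeterministic finite automaton over $\Gamma^3$ with one accepting state and three initial states, called $\mathsf{root}$, $\mathsf{inner}$ and $\mathsf{final}$.

An *$N$-computation* of $\mathfrak N$ is a finite ordered tree in which the root has two children and every other node has two or none. Each node carries a word of length $N$ over $\Gamma^3$, subject to two conditions:

1. The word is accepted from $\mathsf{root}$ at the root, from $\mathsf{final}$ at a leaf, and from $\mathsf{inner}$ elsewhere.
2. For $\sigma\in\{1,2\}$, track $\sigma$ of a non-leaf equals track 0 of its $\sigma$-th child.

**Proposition 12.** *There are $\varepsilon>0$, $n_0$ and a power of two $t_0$ with the following property. For $n\ge n_0$ and every power of two $t$ with $t_0\le t\le2^n$, there is $N\ge2^{\varepsilon\lambda(n,t)/8}$ such that, given $n$, $t$ and a word automaton $\mathfrak N$ with at most $n^\varepsilon$ states, one can construct in time $\mathrm{poly}(n+t)$ connected Boolean $(n,t)$-OMQs $Q_0,Q_{\rm def},Q_{\rm far},Q_{\rm goal}$ with a common $\mathcal{ELI}$ TBox and signature, and*

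1. *$Q_0\subseteq Q_{\rm def}$ iff $\mathfrak N$ has no $N$-computation;*
2. *$Q_{\rm far}$ is FO-rewritable iff $\mathfrak N$ has no $N$-computation;*
3. *if there are finitely many $N$-computations, then $Q_{\rm goal}$ is FO-rewritable. Each of its UCQ-rewritings then has at least as many disjuncts as there are $N$-computations, and diameter at least the depth of each.*

*For $t=t_0$, the TBox, the signature and $Q_0$ are independent of $n$ and $\mathfrak N$.*

The main task is to enforce the second condition on computations with a short query. We describe that part here.

**Digits.** The construction has positive integer parameters $b,\kappa,w$. Set
$$d=2^b,\quad K=2^\kappa,\quad h=\lceil\kappa/b\rceil,\quad j=\lceil hb/\kappa\rceil,\quad H=wh,\quad N=d^H.$$
Then $j\le b$, and so $2j\le d$. A *digit* is a word $\delta\in\{1,\dots,d\}^h$. Pad its $hb$ bits to $j\kappa$ bits and cut them into $j$ blocks. These encode numbers $\mathrm{len}_1(\delta),\dots,\mathrm{len}_j(\delta)\in\{1,\dots,K\}$. For $\nu\le j$, put $\mathrm{len}_{j+\nu}(\delta)=K+1-\mathrm{len}_\nu(\delta)$. Let $\bar\nu=\nu\pm j$ be the partner of $\nu$ in $\{1,\dots,2j\}$. Then
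$$\delta=\delta'\quad\text{iff}\quad \mathrm{len}_\nu(\delta)+\mathrm{len}_{\bar\nu}(\delta')\le K+1\ \text{ for all }\nu\le2j. \tag{$*$}$$
Indeed, the inequality for $\nu$ says $\mathrm{len}_\nu(\delta)\le\mathrm{len}_\nu(\delta')$, and the one for $\bar\nu$ says the reverse.

**Example 13.** For $b=1$ and $\kappa=2$, the four digits have length pairs $(1,4),(2,3),(3,2),(4,1)$. The second and third are told apart because $3+3>5$.

**Frames.** The *colours* are $\mathsf{root}$, $\mathsf{inner}$, $\mathsf{final}$, $\mathsf{tape}$, $\mathsf{tooth}$, $\mathsf{tip}$, $\mathsf{dummy}$ and the elements of $\Gamma^3$. Nodes with one of the first three colours are *hubs*. A *coloured tree* is a finite tree in which dummies have no children and all other nodes have children numbered $1,\dots,2d$. Its root, and no other node, has colour $\mathsf{root}$. It is a *frame* if it is built as follows.

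1. Children $d+1$ and $d+2$ of a hub coloured $\mathsf{root}$ or $\mathsf{inner}$ are hubs.
2. Every hub is level 0 of a *tape tree*, a complete $d$-ary tree of depth $H$ that uses child numbers $1,\dots,d$. Levels $1,\dots,H-1$ are coloured $\mathsf{tape}$. The nodes on level $H$ are *cells*. Their colours spell a word that $\mathfrak N$ accepts from the state named by the colour of the hub.
3. A node $v$ on level $ih$, for $1\le i\le w$, has the digit $\delta(v)$ formed by the last $h$ child numbers on the path to it. For $\nu\le2j$, its child $d+\nu$ begins *tooth* $\nu$ of $v$. This is a path of $\mathrm{len}_\nu(\delta(v))$ nodes that continues through first children. Its last node is coloured $\mathsf{tip}$ and the others $\mathsf{tooth}$.
4. All other nodes are dummies.

We view a coloured tree as an ABox. There is a concept name for each set of colours. Every node satisfies the names of the sets that contain its colour, and a further name $V$. The edge from $u$ to its $i$-th child $v$ is represented, using three fresh individuals, by
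$$r(e_1,u),\ s(e_1,e_2),\ s(e_3,e_2),\ r(e_3,v),\qquad E(e_1),\ E'(e_3),\ E_i(e_1).$$
Reading $e_1,e_2,e_3$ as existential variables gives a CQ $\mathsf{child}_i(u,v)$. Dropping $E_i(e_1)$ gives $\mathsf{child}(u,v)$. Both have the intended meaning. Dropping all three concept atoms gives $\mathsf{near}(u,v)$, which holds iff $u$ and $v$ are equal or adjacent nodes. Its $\ell$-fold composition $\mathsf{near}^\ell$ thus expresses tree distance at most $\ell$.

**Ladders.** Let $\mathsf{tip}_\nu(x,z_K)$ be the CQ
$$\mathsf{child}_{d+\nu}(x,z_1)\wedge\mathsf{near}(z_1,z_2)\wedge\dots\wedge\mathsf{near}(z_{K-1},z_K),$$
extended with atoms saying that every $z_i$ has colour $\mathsf{tooth}$ or $\mathsf{tip}$ and that $z_K$ has colour $\mathsf{tip}$. For $\sigma\in\{1,2\}$ and $\gamma\in\Gamma$, the *ladder* $p_{\sigma,\gamma}$ is the CQ stating the following.

- $x_0$ and $y_0$ are hubs with $\mathsf{child}_{d+\sigma}(x_0,y_0)$.
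- $x_0,\dots,x_H$ and $y_0,\dots,y_H$ are $\mathsf{child}$-paths whose inner nodes have colour $\mathsf{tape}$.
- $x_H$ is a cell with $\gamma$ on track $\sigma$, and $y_H$ is a cell with a different symbol on track 0.
- For all $1\le i\le w$ and $\nu\le2j$, there is a *rung*, with fresh variables $z,z'$:
$$\mathsf{tip}_\nu(x_{ih},z)\wedge\mathsf{near}^{2ih+K+2}(z,z')\wedge\mathsf{tip}_{\bar\nu}(y_{ih},z').$$

**Lemma 14.** *The frames in which no ladder has a match correspond bijectively to the $N$-computations of $\mathfrak N$. The ladders have total size $O(wj(H+K))$.*

The remaining conditions on frames are local. A large TBox can enforce them directly. A small TBox generates arbitrary coloured trees and leaves the checks to the query. In both cases this part of the TBox is a monadic Datalog program, which gives one more result.

**Corollary 15.** *The time lower bound of Theorem 5 also holds for containment of a monadic Datalog program of size at most $t$ in a UCQ of size at most $n$. It holds even with tree-shaped rule bodies, relations of arity at most two, and no constants.*

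## 7 Conclusion

For TBoxes of size between a suitable constant and $2^n$, one function governs the time needed for FO-rewritability and containment, the depth of rewritings and their size as UCQs. We have not determined the constant in the top exponent. Our lower bounds use Boolean queries, so the exact cost for rooted queries remains open. Lemma 8 does not depend on the TBox being Horn, and it would be interesting to apply it to query entailment in $\mathcal{ALCI}$.

# Appendix

## A Proofs for Section 4

**Proof of Lemma 7.** Let $\pi$ realize $C$ at $v$, and let $Y$ contain the variables of $C$ mapped to levels at most $\ell$. Condition 1 is immediate. A component $C'$ of $C\setminus Y$ is mapped to a connected set of nodes deeper than level $\ell$. This set lies below a single node $v'$ on level $\ell$. Each variable of $\partial C'$ is mapped to a neighbour of this set on a level at most $\ell$, and hence to $v'$. This gives Condition 2.

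Conversely, $\pi$ and the maps provided by Condition 2 agree on their common variables, and their union realizes $C$. ∎

**Proof of Lemma 8.** Let $L\ge1$ be an integer. Call a piece $C$ *narrow* if $|\partial C|\le n/L$. Since $C$ is a component of $q$ with $\partial C$ removed, at most $n$ pieces share a boundary. Moreover,
$$L^{-n/L}\sum_{i\le n/L}\binom ni\le(1+1/L)^n\le3^{n/L}.$$
There are thus at most $n(3L)^{n/L}$ narrow pieces.

The *window* of $v$ consists of levels $1,\dots,L$ below $v$. Each node in it is marked with the concept names of $q$ that it satisfies, the roles of $q$ and their inverses that link it to its parent, and the narrow pieces realized at it.

We claim that the window determines the $q$-type. Let $\pi$ realize $C$ at $v$. Some level $\ell\in\{1,\dots,L\}$ receives at most $n/L$ variables. Cut $\pi$ at this level, as in the proof of Lemma 7. All resulting pieces $C'$ have their boundaries mapped to level $\ell$, so they are narrow. Conditions 1 and 2 then depend only on the window. Hence $C$ is realized at every node with an isomorphic window, which proves the claim.

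A window has at most $2(2t)^L$ positions, and each is described by at most $5n(3L)^{n/L}$ bits. The number of types is therefore at most
$$\exp_2\big(\log(10n)+L\log(2t)+(n/L)\log(3L)\big).$$
Put $\mu=n/\log t$ and $L=\lceil\sqrt{\mu\log(2+\mu)}\,\rceil$. Then $L\log(2t)\le2\lambda$. Also $\log(3L)=O(\log(2+\mu))$ and $(n/L)\log(2+\mu)\le\lambda$. Since $\log(10n)=O(\lambda)$, the bound follows. ∎

## B Proofs for Section 5

**Proof of Proposition 9.** A *family* is either the core or an individual together with its children. Every individual lies in two families, every role assertion lies within one, and the overlaps between families form a tree. The state of an individual $a$ records:

- its concept assertions, the assertion linking it to its parent and, for each of its two families, the roles along which it has a successor there (these determine $F(a)$);
- a guess for $S(a)$, a linear order on this set and, for each member, one of the two families as *responsible* for it;
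- a $q$-type.

In each family, the automaton checks that the first item is correct and that no functionality assertion is violated. It checks that the guessed sets contain the asserted names and are closed under (R1)–(R3) without producing $\bot$. It also checks that the guessed assertions about the family have a linear order with two properties. The order extends those in the states, and every assertion for which the family is responsible is in $\mathcal A$ or follows from earlier ones by one rule.

For a consistent ABox, the correct sets pass these checks with the order of derivation. Conversely, suppose that the checks succeed. By closure, the guessed sets include the correct ones. Two linear orders that agree on their common elements have a common linear extension. By induction along the tree of families, all local orders thus merge into one, so every guessed assertion is derivable. By Fact 3, the checks enforce consistency and the correct $S(a)$ and $F(a)$.

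The $q$-types of the trees $\mathcal I_{S,F}$ are computed in advance. Start with empty sets and apply Lemma 7 with $\ell=1$ until nothing changes. After $i$ rounds, this gives the pieces realized within $i$ levels, so the limit is correct. The time needed is $2^{\mathrm{poly}(n+t)}$. The type in the state of $a$ is computed by the same lemma, from the children of $a$ in $\mathcal A$ and in $\mathcal I_{S(a),F(a)}$.

Now $\mathcal A\models Q(\mathbf a)$ iff some set $Y$ of variables, containing the answer variables, can be mapped to the core so that

- the answer variables go to $\mathbf a$ and all atoms on $Y$ hold in the canonical model, and
- each component $C$ of the other variables is in the type of a core individual to which all of $\partial C$ is mapped.

The acceptance table tests this condition or its negation. It also tests that the individuals in $\mathbf a$ occur in assertions.

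We generate only the states that are reachable bottom-up. The type in such a state occurs in a tree interpretation of outdegree at most $2t$, whether or not the guesses later prove correct. By Lemma 8, there are $2^{\mathrm{poly}(n+t)}\cdot\exp_2(O(\lambda))$ reachable states. Finding them and filling in the tables requires running through tuples of at most $n+t+1$ states, with $2^{\mathrm{poly}(n+t)}$ work for each. This takes time $\exp_2(O(\lambda))$. ∎

**Proof of Proposition 10.** Let $\mathcal A\in\mathcal P(Q)$, let $\mathbf a$ be a core tuple, and let $v$ be a leaf of depth at least two. Call $(\mathcal A,\mathbf a,v)$ *critical* if

- $\mathcal A\models Q(\mathbf a)$,
- this fails once the assertions about $v$ are deleted, and
- if $q$ is Boolean, then $\mathcal A|_{>0}\not\models Q$.

A number $k\geq1$ is a depth bound iff no critical triple has its leaf deeper than $k$. One direction follows from monotonicity. For the other, take a violation of the depth bound and delete leaves deeper than $k$, one at a time. The deletion that destroys the entailment yields a critical triple.

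Critical triples are recognized by a product of $\mathfrak A_Q^+$ with at most two copies of $\mathfrak A_Q^-$. The copies ignore the assertions about $v$ and about the core, respectively. A constant number of flags per state identifies these assertions and the path to $v$. Let $k\le\exp_2(O(\lambda))$ be the number of states.

If an accepted triple has its leaf deeper than $k$, then a state repeats on the path to that leaf, outside the core. Repeating the segment in between gives critical triples of unbounded depth. So $Q$ has a depth bound iff $k$ is one. This is an emptiness test after adding a counter up to $k+1$, and Fact 2 completes the proof. ∎

**Proof of Lemma 11.** By Point 1 of Fact 2, applied with an OMQ $Q_2$ that has no answers, $Q$ has no answers iff $\mathfrak A_Q^+$ accepts nothing. Suppose that it has answers. While at least two components remain, use containment tests to find and delete a Boolean component whose deletion preserves equivalence, until there is none.

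If all remaining components are FO-rewritable, so is their conjunction. For the converse, we may assume that at least two remain. Let $Q'$ be the OMQ of one of them. There are a consistent ABox $\mathcal B$ and a tuple $\mathbf b$ that satisfy all the others. If $Q'$ is Boolean, we can also ensure $\mathcal B\not\models Q'$, since $Q'$ was not deleted.

The canonical model of a disjoint union is the disjoint union of the canonical models. For consistent $\mathcal A$ disjoint from $\mathcal B$, we thus have $\mathcal A\models Q'(\mathbf a)$ iff $\mathcal A\cup\mathcal B\models Q(\mathbf a,\mathbf b)$. As $\mathcal B$ is fixed, a rewriting of $Q$ yields one of $Q'$: split each quantifier into one over $\mathcal A$ and finitely many cases for $\mathcal B$. ∎

## C Proofs for Section 6

### C.1 Ladders

**Proof of Lemma 14.** A frame is determined by its binary tree of hubs and the words of their tape trees. These are arbitrary, subject to the first condition on computations. We show that a ladder matches iff the second condition fails.

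Without its rungs, $p_{\sigma,\gamma}$ selects a hub, its $\sigma$-th successor hub, and one cell in each of their tape trees, with the specified different symbols. The subquery $\mathsf{tip}_\nu(x_{ih},z)$ holds exactly when $z$ is the tip of tooth $\nu$ of $x_{ih}$. Indeed, the colour atoms keep its path inside that tooth, and $K-1$ steps suffice to reach the tip. The two tips in a rung have distance
$$\mathrm{len}_\nu(\delta(x_{ih}))+ih+1+ih+\mathrm{len}_{\bar\nu}(\delta(y_{ih})).$$
The rung is thus satisfied iff the two lengths sum to at most $K+1$. By $(*)$, all rungs are satisfied iff the two paths have the same digits, that is, iff the two cells have the same position.

There are $2|\Gamma|$ ladders, each with $2wj$ rungs of size $O(H+K)$. ∎

### C.2 Enforcing frames

Annotate each node of a frame with a bit string that starts with a code for its colour. For a tooth node, it also gives the number of tooth nodes below. For a node of a tape tree, it gives the level, the child numbers taken since the nearest proper ancestor in that tape tree whose level is divisible by $h$, and two states of $\mathfrak N$. These are the states of an accepting run before and after the cells below the node. Unused fields are zero. Annotations have length
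$$k=O(b+\kappa+\log H+\log|\mathfrak N|),$$
where $|\mathfrak N|$ is the number of states. The root has a fixed annotation $\beta_0$.

For $1\le i<2d$, define a test $R(i,\beta,\beta',\beta'')$ on the annotations of a node and of its children $i$ and $i+1$. It checks the following.

- The colours, levels, child numbers and tooth counters of both children are as the definition of frames requires, given $\beta$.
- Inside a tape tree, child 1 starts in the first state of its parent, child $d$ ends in the second, and child $i<d$ ends where child $i+1$ starts.
- The states of a cell are joined by a transition on its colour. The states of a hub are its initial state and the accepting state.

A coloured tree is a frame iff it has an annotation that agrees with its colours, assigns $\beta_0$ to the root and passes all tests. A circuit for $R$ with fan-in two and $g=\mathrm{poly}(k+|\mathfrak N|)$ gates, including the inputs, can be built in polynomial time.

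Let $\Sigma_0$ consist of the symbols used to encode coloured trees, a role name $\mathsf{next}$, and concept names $B_0,B_1,\mathsf{End}$. A *defect* will be a Boolean CQ $V(z)\wedge p(z)$, where $p$ is a connected CQ over $\Sigma_0\setminus\{V\}$. The ladders are defects, with $z=x_0$.

**Lemma 16.** *There are a TBox $\mathcal T_0$ of $\mathcal{ELI}$ CIs whose right-hand sides are concept names outside $\Sigma_0$, one of them $\mathsf{Goal}$, a set of defects that includes the ladders, and a class of proper $\Sigma_0$-ABoxes such that:*

1. *A proper ABox matches no defect and entails $\mathsf{Goal}$ at its root.*
2. *If a $\Sigma_0$-ABox matches no defect and entails some $\mathsf{Goal}(a)$, then a proper ABox maps homomorphically to it.*
3. *Every proper ABox encodes one $N$-computation. Every $N$-computation is encoded by at least one and, up to isomorphism, finitely many proper ABoxes.*
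4. *Every homomorphism between proper ABoxes is an isomorphism.*

*This can be achieved in two ways. In (I), $|\mathcal T_0|=O(d\,2^{3k})$ and the ladders are the only defects. In (II), $\mathcal T_0$ depends only on $d$ and has size $O(d)$, and the other defects have total size $O(dg^2)$.*

**Proof.** Abbreviate $\exists r^-.(E\sqcap E_i\sqcap\exists s.\exists s^-.(E'\sqcap\exists r.C))$ by $\langle i\rangle C$. Let $\mathsf{Col}_\alpha$ be the conjunction of $V$ and all colour sets that contain $\alpha$.

*Construction (I).* For all annotations $\beta,\beta',\beta''$, take
$$\begin{aligned}
\mathsf{Col}_{\mathsf{dummy}}&\sqsubseteq\mathsf{Ok}_\beta&&\text{if $\beta$ has colour $\mathsf{dummy}$},\\
\langle1\rangle\mathsf{Ok}_{\beta'}&\sqsubseteq\mathsf{Pre}_{\beta,1,\beta'},\\
\mathsf{Pre}_{\beta,i,\beta'}\sqcap\langle i+1\rangle\mathsf{Ok}_{\beta''}&\sqsubseteq\mathsf{Pre}_{\beta,i+1,\beta''}&&\text{if }R(i,\beta,\beta',\beta''),\\
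\mathsf{Col}_\alpha\sqcap\mathsf{Pre}_{\beta,2d,\beta'}&\sqsubseteq\mathsf{Ok}_\beta&&\text{if $\beta$ has colour }\alpha\ne\mathsf{dummy},\\
\mathsf{Ok}_{\beta_0}&\sqsubseteq\mathsf{Goal}.
\end{aligned}$$
Call the ABoxes of frames *generated*.

*Construction (II).* Let $W=\exists\mathsf{next}.\mathsf{Str}\sqcap\langle1\rangle\mathsf{Ok}\sqcap\dots\sqcap\langle2d\rangle\mathsf{Ok}$. For $i\in\{0,1\}$ and $\alpha\notin\{\mathsf{root},\mathsf{dummy}\}$, take
$$B_i\sqcap\mathsf{End}\sqsubseteq\mathsf{Str},\qquad B_i\sqcap\exists\mathsf{next}.\mathsf{Str}\sqsubseteq\mathsf{Str},$$
$$\mathsf{Col}_{\mathsf{dummy}}\sqcap\exists\mathsf{next}.\mathsf{Str}\sqsubseteq\mathsf{Ok},\qquad\mathsf{Col}_\alpha\sqcap W\sqsubseteq\mathsf{Ok},\qquad\mathsf{Col}_{\mathsf{root}}\sqcap W\sqsubseteq\mathsf{Goal}.$$
Here the *generated* ABoxes are all coloured trees with a *tail* attached to each node. A tail is a non-empty $\mathsf{next}$-path whose elements each carry exactly one of $B_0,B_1$ and whose last element carries $\mathsf{End}$.

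A tail is meant to have $k+g$ bits, the first $k$ being the annotation. At a child numbered $i<2d$, the other bits are meant to be the gate values for the test $R(i,\cdot,\cdot,\cdot)$ at its parent. Add a defect for each way in which one of the following can happen.

- A tail has $\mathsf{End}$ before position $k+g$, or has a position $k+g+1$.
- An annotation bit contradicts the colour of its node or, at the root, contradicts $\beta_0$.
- An input gate differs from the bit of $i$, or the annotation bit, that it should copy.
- An inner gate has the wrong value given its predecessors, or the output gate has value 0.

Each defect inspects at most three tail positions, at a node and two of its children. Since both bit values have names, it is a connected CQ of size $O(g)$. There are $O(dg)$ such defects. A generated ABox that avoids them is a correctly annotated frame with tails of length $k+g$, and every frame can be given such tails.

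*Verification.* In both constructions, induction on derivations and on trees shows that $\mathsf{Goal}(a)$ is entailed iff a generated ABox maps homomorphically to the data with its root sent to $a$. Call a generated ABox *proper* if it matches no defect. Point 1 is immediate. Point 2 holds because homomorphisms preserve matches of defects. Point 3 follows from Lemma 14 and the fixed length of tails.

For Point 4, a homomorphism preserves colours and each relation $\mathsf{child}_i$. It therefore maps root to root and $i$-th children to $i$-th children. As exactly the dummies are childless, it is an isomorphism of coloured trees. The images of the edge individuals are then forced. So are the images of the tails, which all have the same length. ∎

### C.3 From unions to a single CQ

Let $\Sigma=\Sigma_0\cup\{\mathsf{link},\mathsf{Far}\}$ and $\mathcal T_1=\mathcal T_0\cup\{\exists\mathsf{link}.\mathsf{Far}\sqsubseteq\mathsf{Far}\}$. Write $\widehat{\mathcal A}$ for the closure of a $\Sigma$-ABox $\mathcal A$ under $\mathcal T_1$. With fresh concept names $O,U$ and role names $o_0,o_1$, let $\mathcal T$ extend $\mathcal T_1$ by
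$$V\sqsubseteq O,\qquad O\sqsubseteq\exists o_0^-.(O\sqcap\exists o_1.U),\qquad O\sqsubseteq\exists o_1^-.(O\sqcap\exists o_0.U),$$
$$U\sqsubseteq A,\qquad U\sqsubseteq\exists\rho.U.$$
Here $A$ ranges over the concept names in $(\Sigma\cup\{\mathsf{Goal}\})\setminus\{V\}$, and $\rho$ over $r^-,s,\mathsf{next},o_0,o_1$.

Call a connected CQ $p(z)$ over $(\Sigma\cup\{\mathsf{Goal}\})\setminus\{V\}$ *admissible* if it holds at every $U$-element of every model of $\mathcal T$. Both $\mathsf{Goal}(z)$ and $\mathsf{Goal}(z)\wedge\mathsf{Far}(z)$ are admissible. So is the part $p(z)$ of each defect. To see this, send all node variables to the given element. Send all variables $e_1,e_3$ to one $r$-predecessor of it, and all $e_2$ to an $s$-successor of that predecessor. Send tails along a $\mathsf{next}$-path. All these elements can be chosen in $U$.

For admissible $p_1(z_1),\dots,p_m(z_m)$ with disjoint variables, let $\mathsf{or}(p_1,\dots,p_m)$ be the connected Boolean CQ
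$$O(u_1)\wedge\bigwedge_{i<m}\big(o_0(u_i,z_i)\wedge o_1(u_i,u_{i+1})\big)\wedge\bigwedge_{i\le m}p_i(z_i),$$
where $u_m$ is the variable $z_m$. Its size is linear in the total size of the $p_i$.

**Lemma 17.** *A $\Sigma$-ABox $\mathcal A$ entails $\mathsf{or}(p_1,\dots,p_m)$ under $\mathcal T$ iff some $V(z_i)\wedge p_i(z_i)$ has a match in $\widehat{\mathcal A}$. It entails $q_0=\exists z\,(V(z)\wedge\mathsf{Goal}(z))$ iff $q_0$ has a match in $\widehat{\mathcal A}$.*

**Proof.** Suppose that $V(a)$ and $p_i(a)$ hold in $\widehat{\mathcal A}$, and take any model of $\mathcal T$ and $\mathcal A$. Send $z_i$ to $a$. If $i<m$, send $u_i$ to an $o_0$-predecessor of $a$ that is in $O$ and has an $o_1$-successor in $U$. Choose $u_{i-1},\dots,u_1$ successively as $o_1$-predecessors that are in $O$ and have an $o_0$-successor in $U$. All remaining variables $u_l$ and $z_l$ can now be placed in $U$, and admissibility completes the match. The corresponding direction for $q_0$ is clear.

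For the converse, extend $\widehat{\mathcal A}$ as follows. Add an element $*$ that has a loop for every role name and satisfies every concept name except $V$ and $O$. Put the $V$-individuals into $O$. Recursively give every $O$-element, for $i=0,1$, a *fresh* $o_i$-predecessor that satisfies only $O$ and has $*$ as its $o_{1-i}$-successor.

This is a model of $\mathcal T$. The CIs of $\mathcal T_1$ hold at individuals because they mention none of $O,U,o_0,o_1$. Their left-hand sides fail at fresh elements, and their right-hand sides hold at $*$. The other CIs hold by construction. Only individuals satisfy $V$, which settles the claim for $q_0$.

In a match of $\mathsf{or}(p_1,\dots,p_m)$, the image of $u_1$ is in $O$. If the image of $u_i$ is in $O$ and $i<m$, it is fresh, since individuals have no $o_0$-successor. Then the image of $z_i$ or of $u_{i+1}$ is in $O$. Hence some $z_i$ is mapped into $O$. Fresh elements occur in no atom over the symbols of $p_i$, so its image is a $V$-individual. By connectedness, all of $p_i$ is mapped into $\widehat{\mathcal A}$. ∎

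### C.4 Proof of Proposition 12

Let $\Delta$ list the parts $p(z)$ of all defects. The OMQs $Q_0,Q_{\rm def},Q_{\rm far},Q_{\rm goal}$ have TBox $\mathcal T$, signature $\Sigma$ and, respectively, the queries
$$q_0,\qquad\mathsf{or}(\Delta),\qquad\mathsf{or}(\Delta,\ \mathsf{Goal}(z)\wedge\mathsf{Far}(z)),\qquad\mathsf{or}(\Delta,\ \mathsf{Goal}(z)).$$
We use Lemmas 16 and 17 throughout. Note that $\mathcal T_1$ derives no symbol of $\Sigma_0$, and that $\mathsf{link}$ and $\mathsf{Far}$ affect neither defects nor $\mathsf{Goal}$.

*Points 1 and 2.* If there is no $N$-computation, then every ABox in which $\mathcal T_1$ derives $\mathsf{Goal}$ matches a defect. So $Q_0\subseteq Q_{\rm def}$, and the union of the defects is a rewriting of $Q_{\rm far}$.

Otherwise, there is a proper ABox $\mathcal G$, and it witnesses $Q_0\not\subseteq Q_{\rm def}$. Attach to its root any ABox over $\{\mathsf{link},\mathsf{Far}\}$. The result entails $Q_{\rm far}$ iff a $\mathsf{Far}$-individual is reachable from the root along $\mathsf{link}$. As $\mathcal G$ is fixed, a rewriting would make reachability FO-definable on finite graphs, which it is not.

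*Point 3.* The defects and the finitely many proper ABoxes, read as CQs, form a rewriting of $Q_{\rm goal}$. Now let $\varphi$ be any UCQ-rewriting, and let $\mathcal G$ be proper. Some disjunct $p$ of $\varphi$ maps to $\mathcal G$. Read as a $\Sigma$-ABox, $p$ satisfies $\varphi$ and so entails $Q_{\rm goal}$. It matches no defect, because $\mathcal G$ matches none. Hence a proper ABox $\mathcal G'$ maps to $p$, and the composite $\mathcal G'\to p\to\mathcal G$ is an isomorphism.

Every proper ABox to which $p$ maps is likewise isomorphic to $\mathcal G'$. Different computations thus need different disjuncts. Moreover, $\mathcal G'$ is connected and homomorphisms do not increase distances. So the diameter of $p$ is at least that of $\mathcal G$, which is at least the depth of the encoded computation.

*Parameters.* Let $\varepsilon$ be a small positive rational. The constants hidden below do not depend on it. We choose $t_0\ge2^{1/\varepsilon}$ large after $\varepsilon$, and $n_0$ large after $t_0$. With $\mu=n/\log t\ge1$, put
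$$b=\lfloor\varepsilon\log t\rfloor,\qquad\kappa=\big\lceil\tfrac14\log(2+\mu)\big\rceil,\qquad w=\big\lceil\sqrt{\mu\kappa}/h\big\rceil.$$
Since $h\le\kappa\le\mu$, we have $\sqrt{\mu\kappa}\le H\le2\sqrt{\mu\kappa}$. Also $K\le2(2+\mu)^{1/4}\le3\sqrt{\mu\kappa}$, and $j\le2hb/\kappa$ because $hb\ge\kappa$. Therefore
$$wj(H+K)\le\frac{2Hb}{\kappa}(H+K)\le20\mu b\le20\varepsilon n,$$
and the ladders have size $O(\varepsilon n)$. On the other hand,
$$\log N=bH\ge\frac\varepsilon4\sqrt{n\log t\,\log(2+\mu)}\ge\frac\varepsilon8\,\lambda(n,t),$$
where the last step uses $\log t\le n$. Annotations have length $k=O(b+\log n)$.

If $d\ge\sqrt n$, use Construction (I). Then $k=O(b)$, so $|\mathcal T|=d^{O(1)}$, which is $O(\sqrt t)$ for small $\varepsilon$.

If $d<\sqrt n$, use Construction (II). Then $|\mathcal T|=O(d)=O(\sqrt t)$. Moreover, $k=O(\log n)$ and $|\mathfrak N|\le n^\varepsilon$, so $g\le n^{1/5}$ for small $\varepsilon$ and large $n$. The additional defects have total size $O(n^{9/10})$.

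In both cases, the TBox has size at most $t$ and the queries have size $O(\varepsilon n+n^{9/10})$, which is at most $n$. Everything is computable in time $\mathrm{poly}(n+t)$. For $t=t_0$, the number $d$ is a constant. Construction (II) then applies for all $n\ge n_0$, so $\mathcal T$, $\Sigma$ and $Q_0$ are fixed. ∎

### C.5 Proofs of Theorems 5 and 6 and Corollary 15

Rounding $t$ down to a power of two loses at most a factor of two in $\lambda$, so we assume that $t$ is a power of two.

*A universal machine.* Apply the simulation of deterministic time by alternating space [Chandra et al., 1981] to a universal machine, guessing the running time in binary. This gives a fixed one-tape alternating machine $M$ with the following properties, for inputs $y=(P,x)$ where $P$ is the code of a deterministic machine.

- If $M$ has a finite accepting computation tree on $y$, then $P$ accepts $y$.
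- If $P$ accepts $y$ in $z$ steps, then $M$ has such a tree that uses at most $c_P(|y|+\log z)$ cells, where $c_P$ depends only on $P$.

We may assume that universal configurations have two successors and that the initial state is not halting. Let $\Gamma$ contain $0$, $1$ and the symbols used to write configurations of $M$.

For an input $y$, a word automaton $\mathfrak N_y$ with $O(|y|)$ states can check the following. From $\mathsf{inner}$, tracks 1 and 2 are successor configurations of track 0, and are its two successors if it is universal. From $\mathsf{root}$, track 0 is in addition the initial configuration on $y$. From $\mathsf{final}$, track 0 is accepting. Thus $\mathfrak N_y$ has an $N$-computation iff $M$ accepts $y$ within $N$ cells.

*Point 1 of Theorem 5.* Let $D$ decide FO-rewritability. Define a machine $P$ that, on input $y=(P',n,\log t)$ with the numbers in binary, constructs $Q_{\rm far}$ for $n$, $t$ and $\mathfrak N_y$. It runs $D$ and accepts iff $D$ reports that $Q_{\rm far}$ is FO-rewritable.

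Take $y=(P,n,\log t)$. Then $|y|=O(\log n)$, so Proposition 12 applies for large $n$. By construction, $P$ accepts $y$ iff $M$ does not accept $y$ within $N$ cells. If $M$ did accept within $N$ cells, then $P$ would accept $y$ by the first property of $M$, a contradiction. So $M$ does not, and $P$ accepts $y$. By the second property, its running time $z$ satisfies
$$c_P(|y|+\log z)>N.$$
Since $N\ge2^{\varepsilon\sqrt n/8}$, we get $z\ge2^{2\sqrt N}$ for large $n$. Constructing the OMQ takes time $\mathrm{poly}(n+t)=2^{O(\lambda)}\le2^{\sqrt N}$. Hence $D$ takes at least $2^{\sqrt N}\ge\exp_2(\varepsilon\lambda/16)$ steps. For containment, use $Q_0$ and $Q_{\rm def}$ in the same argument.

*Point 2 of Theorem 5.* Use a fixed word automaton that reads tracks as binary numbers. At every non-leaf, tracks 1 and 2 must equal track 0 plus one, without overflow. Track 0 must be $0^N$ at the root and $1^N$ at a leaf. Tracks 1 and 2 of a leaf are unconstrained.

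Every $N$-computation is then a complete binary tree of depth $2^N-1$, and each of its leaves has at least four possible words. The number of $N$-computations is thus finite and at least
$$4^{2^{2^N-1}}=\exp_3(N)\ge\exp_4(\varepsilon\lambda/8).$$
Point 3 of Proposition 12 gives both bounds. Allowing for the rounding of $t$, the constant $c=\varepsilon/32$ works in both points. ∎

*Theorem 6.* Take the TBox and signature for $t=t_0$, and note that $\lambda(n,t_0)=\Theta(\sqrt{n\log n})$. The upper bounds follow from Theorem 4. For $t=t_0$, the two arguments above use only this TBox and signature, and give the matching lower bounds.

For 2ExpTime-hardness, take a language decidable in time $\exp_2(p(|x|))$ with $p$ a polynomial. Let $P$ decide it on inputs $y=(P,x)$, ignoring the first component. Since $N\ge2^{\varepsilon\sqrt n/8}$, some $n\ge n_0$ polynomial in $|x|$ satisfies both $|\mathfrak N_y|\le n^\varepsilon$ and $N\ge c_P(|y|+2^{p(|x|)})$. Then $x$ is in the language iff $Q_{\rm far}$ is not FO-rewritable, and iff $Q_0\not\subseteq Q_{\rm def}$. Hardness follows since 2ExpTime is closed under complement. ∎

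*Corollary 15.* Read $\mathcal T_0$ as a monadic Datalog program over the extensional schema $\Sigma_0$, with a Boolean goal derived from $\mathsf{Goal}(x)$. Its rule bodies are tree-shaped, and its size is $O(\sqrt t)$, hence at most $t$ for large $t_0$. By Lemma 16, it is contained in the union of the defects iff there is no $N$-computation. The proof of Point 1 of Theorem 5 now applies unchanged. ∎
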